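# How large can the order of the trend be in a stationarity test?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test of Leybourne and McCabe for the stationarity of an AR($p$) process is known to extend to a polynomial trend of any fixed order $r$. We ask how large $r$ can be, compared with the sample size $T$, before the random walk is lost. First, we standardize the test so that it is valid whenever $r$ and $T-r$ both diverge. We compute its power in closed form and prove that it attains the Gaussian power envelope. Then, we show that a fixed random walk can be detected if and only if $T-r\gg T^{(2p+2)/(2p+3)}$, except on an explicit set of parameters where the exponent is $2p/(2p+1)$. Finally, we show that a unit root at $-1$ is still detected when $r=T-3$. Exact null moments for all $r$ and $T$ are obtained along the way.

**Notations.** Paths are vectors of $\mathbb R^T$, $L$ is the $T\times T$ lag matrix, $J=(I-L)^{-1}$ is the summation matrix, and a prime denotes transposition. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Frobenius norms. For vectors, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. We write $\mathcal P_p$ for the real polynomials of degree at most $p$, $\Phi$ for the standard normal distribution function, and $C$ for constants independent of $T$ and $r$. Throughout, $0\le r\le T-2$ and
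$$m=r+1,\qquad N=T-m,\qquad \kappa=\frac{T^2-m^2}{m^2-1/4}.$$

## 1. An optimal test for a trend of high order

We observe, for $1\le t\le T$,
$$X_t=\sum_{i=0}^r a_i\Big(\frac tT\Big)^i+Y_t,\qquad \Theta(L)Y_t=S^\eta_t+\varepsilon_t,\qquad S^\eta_t=\rho S^\eta_{t-1}+\eta_t, \tag{1.1}$$
with $Y_t=S_t^\eta=0$ for $t\le0$. The order $p$ is fixed and
$$\Theta(z)=1-\theta_1z-\dots-\theta_pz^p=\prod_{i=1}^p(1-\phi_iz),\qquad |\phi_i|<1 .$$
The noises are $\sigma_\varepsilon>0$ and $\sigma_\eta\ge0$ times two independent i.i.d. sequences. The laws of these sequences are fixed, with mean 0, variance 1 and finite fourth moments. The parameters $a$, $\theta$ and $\sigma_\varepsilon$ are unknown. With $q=\sigma_\eta^2/\sigma_\varepsilon^2$, the problem is to test
$$\mathcal H_0:\ q=0\qquad\text{against}\qquad\mathcal H_1:\ q>0 .$$
Up to the initial values, this is the model of Proïa (2013). We take $\rho=1$, except in Section 3 where $\rho=-1$.

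For $p=0$, the locally best invariant test goes back to Nyblom and Mäkeläinen (1983) and Nabeya and Tanaka (1988). Serial correlation was treated by Kwiatkowski et al. (1992) and, through an autoregression, by Leybourne and McCabe (1994), whose procedure we call the LMC test. Proïa (2013) obtained its limits for every fixed $r$, in terms of the bridges of MacNeill (1978), and proposed to use its lower tail against $\rho=-1$. With a fixed trend, the locally best test does not attain the power envelope, which motivates point optimal tests (Saikkonen and Luukkonen, 1993). Growing numbers of deterministic regressors were considered by Phillips (2002) for unit root tests. The work closest to ours is that of Landajo and Presno (2010), who obtain a normal null limit and consistency for a stationarity test with a slowly growing series approximation of the trend. We know of no earlier result giving the power envelope when $r$ diverges, or the order at which testing becomes impossible. We obtain both, with no restriction on the growth of $r$.

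Let $V$ be the orthogonal complement in $\mathbb R^T$ of the polynomials of degree at most $r$, so that $\dim V=N$. Let $\Pi:\mathbb R^T\to V$ be the orthogonal projection. The residual is $e=\Pi X$, and its partial sums are $S=Je$. For $p=0$, the LMC statistic is
$$\widehat K_T=\frac{1}{T\|e\|^2}\sum_{t=1}^TS_t^2 . \tag{1.2}$$
Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $G=\Pi J'J\Pi'$, and let $z_1,\dots,z_N$ be the coordinates of $e$ in an orthonormal eigenbasis. Thus $\sum S_t^2=\sum\lambda_jz_j^2$. Set
$$x_j=\frac1{\lambda_j},\qquad \mu=\frac1N\sum_j\lambda_j,\qquad s^2=\sum_j(\lambda_j-\mu)^2 .$$
We will see in Section 2 that $0<x_j\le4$, and that $\mu$ and $s$ are explicit.

We encode the nuisance parameters by the polynomial $P\in\mathcal P_p$ such that
$$P(2-z-z^{-1})=\sigma_\varepsilon^{-2}\,\Theta(z)\Theta(z^{-1}).$$
By the Fejér–Riesz theorem, $(\theta,\sigma_\varepsilon)\mapsto P$ is a homeomorphism onto the set of elements of $\mathcal P_p$ that are positive on $[0,4]$. We estimate $P$ by a likelihood of Whittle type, in which the $x_j$ play the role of the Fourier frequencies. Namely, $\widehat P$ maximizes the concave function
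$$\ell(Q)=\sum_j\big(\log Q(x_j)-Q(x_j)z_j^2\big)$$
over the $Q\in\mathcal P_p$ that are positive at all the $x_j$. Our statistic is
$$Z_T=\frac{\sum_tS_t^2-\sum_j\lambda_j/\widehat P(x_j)}{\sqrt2\;v(\widehat P)},\qquad\text{where}\qquad v(P)^2=\min_{Q\in\mathcal P_p}\sum_j\Big(\frac{\lambda_j-Q(x_j)}{P(x_j)}\Big)^2. \tag{1.3}$$
We set $Z_T=0$ if this expression is undefined. The statistic does not depend on the trend. For $p=0$, it equals $N(T\widehat K_T-\mu)/(\sqrt2\,s)$, so it is the LMC statistic standardized.

Put $\tau_i=(1-\phi_i)/(1+\phi_i)$ and, with principal square roots,
$$\delta_T=\frac{q\,P(-q)}{(1+q/4)^{p+1}P(4)}\cdot\frac{N^{3/2}(T+m)^{1/2}}{16\,m^{3/2}}\cdot\prod_{i=1}^p\frac{\kappa}{\big(1+\sqrt{1+\kappa\tau_i^2}\big)^2}. \tag{1.4}$$
In the first two theorems, all the parameters may depend on $T$. The trend is arbitrary, $(\theta,\sigma_\varepsilon)$ stays in a compact subset of the parameter space, and
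$$m\to\infty,\qquad N\to\infty,\qquad q=O(1),\qquad q\kappa\to0. \tag{1.5}$$
The last two conditions hold under $\mathcal H_0$, and for every fixed alternative when $N=o(T)$. By (2.4) below, $q\kappa\to0$ is also automatic when $q$ and $\delta_T$ are bounded and $\liminf P(-q)>0$.

**Theorem 1.1.** *Assume (1.5). Assume also that the noises are Gaussian, or that $mN/T^2\to0$. Then*
$$Z_T=\delta_T+\xi_T+o_{\mathbb P}(1+|\delta_T|),\qquad\text{where}\qquad\xi_T\overset{\mathcal D}{\longrightarrow}\mathcal N(0,1).$$
*In particular, $Z_T$ is asymptotically standard normal under $\mathcal H_0$.*

For the next two theorems, the noises are Gaussian. A sequence of tests $(\varphi_T)$ *has level* $\alpha\in(0,1)$ if $\limsup_T\sup\mathbb E[\varphi_T]\le\alpha$ under $\mathcal H_0$. Here the supremum runs over all trends and over any given compact set of $(\theta,\sigma_\varepsilon)$. The *power* of $\varphi_T$ at $(\theta,\sigma_\varepsilon,q)$ is the infimum of $\mathbb E[\varphi_T]$ over all trends. We do not require the tests to be invariant.

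**Theorem 1.2.** *Assume (1.5) and $\liminf P(-q)>0$; the latter is automatic if $q\to0$ or $p=0$. Then the power of any sequence of tests of level $\alpha$ is at most*
$$\Phi\big(\delta_T+\Phi^{-1}(\alpha)\big)+o(1).$$
*The test that rejects when $Z_T>\Phi^{-1}(1-\alpha)$ has level $\alpha$ and attains this bound. For $p=0$, the condition $q\kappa\to0$ may be dropped.*

Thus a single test is asymptotically optimal against all these alternatives, however slowly $r$ diverges.

**Remark 1.1.** Under (1.5), if $r=o(T)$, then
$$\delta_T\sim\frac{qT^2}{16\,r^{3/2}},$$
and not knowing $\theta$ costs nothing. This is no longer so when $r/T\to c\in(0,1)$. For example, at $\theta=0$,
$$\delta_T\sim q\sqrt T\;\frac{(1-c)^{3/2}(1+c)^{1/2}}{16\,c^{3/2}}\Big(\frac{1-c}{1+c}\Big)^p .$$

We can now answer the question of the title. Fix an alternative $(\theta,\sigma_\varepsilon,q)$ with $q>0$. We call it *detectable* if some sequence of tests of level $\alpha$ has power tending to 1. Let $\beta\in(0,1)$ solve $\beta+\beta^{-1}=2+q$, so that $\eta_t+\varepsilon_t-\varepsilon_{t-1}$ has the moving average polynomial $1-\beta z$. Since $P(-q)=\sigma_\varepsilon^{-2}\Theta(\beta)\Theta(1/\beta)$ and $\Theta(\beta)>0$, the sign of $P(-q)$ is that of $\Theta(1/\beta)$.

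**Theorem 1.3.** *Let $r=r_T$ be any sequence of orders.*

*(i) If $\Theta(1/\beta)>0$, the alternative is detectable if and only if*
$$\frac{T-r}{T^{(2p+2)/(2p+3)}}\longrightarrow\infty .$$
*If this ratio tends to $\gamma\in(0,\infty)$, the best limiting power is $\Phi(\delta+\Phi^{-1}(\alpha))$, where*
$$\delta=\frac{q\,\Theta(\beta)\Theta(1/\beta)}{4\sqrt2\;\Theta(-1)^2}\Big(\frac2{4+q}\Big)^{p+1}\gamma^{\,p+3/2}.$$

*(ii) If $\Theta(1/\beta)\le0$, which requires $p\ge1$, the alternative is detectable if and only if*
$$\frac{T-r}{T^{2p/(2p+1)}}\longrightarrow\infty .$$

*In each case, the tests can be chosen independently of the alternative.*

For $p=0$, the threshold is $T-r\gg T^{2/3}$. For $p=1$, it is $T^{4/5}$ when $\theta_1<\beta$ and $T^{2/3}$ when $\theta_1\ge\beta$.

**Remark 1.2.** The exponents have a simple interpretation. When $N=o(T)$, all the $x_j$ lie within $O(N/T)$ of 4, a point which corresponds to the frequency $\pi$. A stationary AR($p$) process can match $p+1$ Taylor coefficients of the alternative spectrum there. The remaining gap has order $(N/T)^{p+1}$ and must be seen with $N$ coordinates. When $\Theta(1/\beta)\le0$, the matching polynomial is not positive on $[0,4]$, and only $p$ coefficients can be matched.

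**Remark 1.3.** We make no claim for non-Gaussian noises when $r/T\to c\in(0,1)$. For $p\ge1$, we do not study $Z_T$ outside (1.5). In Theorem 1.3, this condition is restored, when necessary, by fitting a trend of higher order.

*Proof.* Theorems 1.1–1.3 are proved in Section 4. ∎

## 2. Some useful matrices

When $r$ diverges, the limiting bridges are replaced by an exact description of $G$.

**Definition 2.1 (Gram basis).** The Gram, or discrete Chebyshev, polynomials $g_0,\dots,g_{T-1}$ are obtained by orthonormalizing $1,t,\dots,t^{T-1}$ in $\mathbb R^T$. Hence $V$ is spanned by $g_m,\dots,g_{T-1}$. We set $b_0=0$ and
$$b_n=\frac12\sqrt{\frac{T^2-n^2}{4n^2-1}}\qquad(1\le n\le T).$$
Then $b_1>\dots>b_T=0$ and $\kappa=16b_m^2$.

**Definition 2.2 (Skew summation).** Let $A=(J-J')/2$. For $u$ orthogonal to the constants, we have $Ju=u/2+Au$ and $J'u=u/2-Au$. Therefore
$$\|Ju\|^2=\|J'u\|^2=\tfrac14\|u\|^2+\|Au\|^2. \tag{2.1}$$

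**Definition 2.3 (Residual rotation).** On $V$, let $J_V=\Pi J\Pi'$, $G_0=J_V'J_V$ and $\Omega=I-J_V^{-1}$. Since $J_V-I/2$ is skew-symmetric, $J_V$ is normal, $\|J_V^{-1}\|\le2$, the matrix $\Omega$ is orthogonal, and $G_0^{-1}=2I-\Omega-\Omega'$.

The first identity below is the discrete form of the classical rule for integrating Legendre polynomials.

**Proposition 2.1.** *For $0\le n\le T-1$,*
$$Ag_n=b_{n+1}g_{n+1}-b_ng_{n-1}. \tag{2.2}$$
*In the Gram basis of $V$, the only nonzero entries of $G$ are*
$$G_{n,n}=\tfrac14+b_n^2+b_{n+1}^2,\qquad G_{n,n+2}=G_{n+2,n}=-b_{n+1}b_{n+2}. \tag{2.3}$$
*Its eigenvalues lie in $[1/4,(1+\kappa)/4]$ and have multiplicity at most 2. Moreover,*
$$\mu=\frac{m(T+m)}{2(4m^2-1)},\qquad s^2=\frac{N(N-1)(T+m)\big[(2m^2+m+1)(N-1)+4m+2\big]}{8(4m^2-1)^2(2m+3)}.$$
*Under $\mathcal H_0$, with $p=0$ and Gaussian noise, $T\widehat K_T$ has mean $\mu$ and variance $2s^2/(N(N+2))$.*

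For example, the mean and variance of $T\widehat K_T$ are
$$\frac{T+1}6\ \text{ and }\ \frac{(T-2)(2T-1)}{90}\quad(r=0),\qquad\quad\frac{T+2}{15}\ \text{ and }\ \frac{(T+2)(T-3)(11T-23)}{6300\,T}\quad(r=1).$$
These two cases are due to Hadri and Larsson (2005). When $m,N\to\infty$, the proposition gives
$$\mu-\frac14\sim\frac N{8m},\qquad s^2\sim\frac{N^3(T+m)}{128\,m^3},\qquad\frac{\kappa^2}{s^2}\sim\frac{128(T+m)}{mN}\to0. \tag{2.4}$$

## 3. The negative unit root

With a fixed trend, a unit root at a nonzero frequency drives $\widehat K_T$ to zero (Busetti and Taylor, 2003; Proïa, 2013). By (2.1), we always have $T\widehat K_T\ge1/4$, and $\mu$ itself tends to $1/4$ when $r\sim T$. It is thus not obvious that the lower-tail rule of Proïa (2013) survives a trend of high order. In fact it survives much longer than the upper-tail rule. In this section, $\widehat K_T$ is given by (1.2) whatever $p$ is, without any autoregressive filtering.

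**Theorem 3.1.** *Let $\rho=-1$, and fix $(\theta,\sigma_\varepsilon,q)$ with $q>0$.*

*(i) If $m,N\to\infty$, then*
$$\frac{T\widehat K_T-1/4}{\mu-1/4}\overset{\mathbb P}{\longrightarrow}0 .$$
*In particular, for $p=0$, we have $Z_T=-(1+o_{\mathbb P}(1))\sqrt{mN/(T+m)}$, which tends to $-\infty$.*

*(ii) Let $r=T-3$ and let the noises be Gaussian. Reject when $\widehat K_T$ is below its $\alpha$-quantile under Gaussian white noise. For every $p$, this test has level $\alpha$ and its power tends to 1.*

The order $T-3$ is the last possible one for this statistic, because $\widehat K_T$ is constant when $r=T-2$. In the range $1\ll T-r\ll T^{2/3}$, with $p=0$ and Gaussian noises, the two-sided test based on $|Z_T|$ detects every fixed alternative with $\rho=-1$. In the same range, no test detects any fixed alternative with $\rho=1$.

## 4. Proof of the main results

Besides standard limit theorems, we use two published results. The first follows from Theorem 2.6 of Szegő (1975), and the second is a special case of Theorem 5.2 of de Jong (1987).

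**Theorem 4.1 (Bernstein–Szegő).** *Let $\Lambda$ be a polynomial of degree less than $2(n+1)$, positive on $[-1,1]$. Over the monic polynomials $H$ of degree $n$,*
$$\min_H\int_{-1}^1H(t)^2\,\frac{\sqrt{1-t^2}}{\Lambda(t)}\,dt=\frac{\pi}{2\cdot4^n}\exp\Big(-\frac1\pi\int_0^\pi\log\Lambda(\cos\vartheta)\,d\vartheta\Big).$$

**Theorem 4.2 (de Jong).** *Let $\zeta$ have independent centered coordinates with unit variances and uniformly bounded fourth moments. Let $M$ be symmetric with zero diagonal, $\|M\|_2\to1$ and $\|M\|\to0$. Then $\zeta'M\zeta\overset{\mathcal D}{\to}\mathcal N(0,2)$.*

**Proof of Proposition 2.1.** The matrix $A$ maps $t^n$ to a polynomial with leading term $t^{n+1}/(n+1)$. Being skew-symmetric, it is therefore tridiagonal with zero diagonal in the Gram basis. Also $\langle Ag_{n-1},g_n\rangle=k_{n-1}/(nk_n)$, where $k_n$ is the leading coefficient of $g_n$. By Section 2.8 of Szegő (1975),
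$$k_n^{-2}=\frac{(n!)^4}{(2n)!\,(2n+1)!}\;T\prod_{i=1}^n(T^2-i^2).$$
This gives (2.2), and then (2.3) follows from (2.1). The bounds on the eigenvalues hold because $\|Au\|\le2b_m\|u\|$ on $V$. The multiplicities are at most 2 because $G$ splits, according to the parity of $n$, into two irreducible tridiagonal matrices.

We claim that
$$\operatorname{tr}G=2mb_m^2,\qquad\operatorname{tr}G^2=F_m:=\frac{2(2m^2+m+1)}{2m+3}\,b_m^4+\frac{(m+1)(2m+1)}{2(2m+3)}\,b_m^2 .$$
We use downward induction from $m=T$, where all terms vanish. Passing from $m+1$ to $m$ adds $G_{m,m}$ to the first trace and $G_{m,m}^2+2b_{m+1}^2b_{m+2}^2$ to the second. With $y=b_{m+1}^2$, we have
$$(2m-1)b_m^2=(2m+3)y+\tfrac14,\qquad(2m+5)b_{m+2}^2=(2m+1)y-\tfrac14 .$$
For $m=T-1$, we have $y=0$ and the second relation is not needed. The first relation gives $2mb_m^2-2(m+1)y=G_{m,m}$. Substitution shows that $F_m-G_{m,m}^2$ and $F_{m+1}+2yb_{m+2}^2$ both equal $(m+1)(2y^2+y/2)$. The claim follows.

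The stated formulas are the factorized forms of $\mu=N^{-1}\operatorname{tr}G$ and $s^2=F_m-N\mu^2$. Finally, for Gaussian white noise, $(z_j^2/\|e\|^2)_j$ has the Dirichlet law with parameters $1/2$, which gives the two moments. ∎

The first lemma says that, after detrending, the lag acts as the rotation $\Omega$ up to a perturbation of rank one. Put $\psi(z)=\sigma_\varepsilon/\Theta(z)=\sum\psi_kz^k$. For $\rho=1$, we have $e=\Psi\zeta$, where $\zeta\in\mathbb R^{2T}$ collects the standardized noises and
$$\Psi=(\Psi_1\ \ \Psi_2),\qquad\Psi_1=\Pi\psi(L),\qquad\Psi_2=\sqrt q\,\Pi J\psi(L).$$

**Lemma 4.1.** *Let $\omega=\min(1,b_m)$ and $f(x)=(x+q)/(xP(x))$. Then $\|\Pi L^k-\Omega^k\Pi\|_1\le4k\omega$ and $\|G^{-1}-G_0^{-1}\|_1\le16\omega^2$. Uniformly on compact sets of $(\theta,\sigma_\varepsilon)$, the covariance matrix of $e$ satisfies*
$$\Sigma=f(G^{-1})+E_P+\widetilde E,\qquad\|E_P\|_1\le C\omega,\qquad\|\widetilde E\|_1\le Cq(b_m+b_m^2).$$
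*The matrix $E_P$ does not depend on $q$. It is Lipschitz in $(\theta,\sigma_\varepsilon)$ for $\|\cdot\|_1$, uniformly in $T$ and $r$. Under (1.5), we also have $\|\widetilde E\|_1\to0$, $\|\Psi\|\le C$ and $\|\Psi_iL-\Omega\Psi_i\|_1\le C$.*

*Proof.* By (2.2),
$$\Pi J=J_V\Pi+b_mg_mg_{m-1}',\qquad G=G_0+b_m^2g_mg_m'. \tag{4.1}$$
Hence $\Pi L-\Omega\Pi=J_V^{-1}(\Pi J-J_V\Pi)J^{-1}$ has rank one and norm at most $\min(2,4b_m)$. Telescoping gives the first bound. Similarly, $G_0^{-1}-G^{-1}$ has rank one and norm at most $\min(4,16b_m^2)$.

The matrix $\Delta_\psi=\Pi\psi(L)-\psi(\Omega)\Pi$ is linear in $\psi$, and $\|\Delta_\psi\|_1\le4\omega\sum k|\psi_k|$. Set $E_P=\Psi_1\Psi_1'-P(G^{-1})^{-1}$. Since $\psi(\Omega)\psi(\Omega)'=P(G_0^{-1})^{-1}$,
$$E_P=\Delta_\psi\Psi_1'+\psi(\Omega)\Pi\Delta_\psi'+P(G_0^{-1})^{-1}\big[P(G^{-1})-P(G_0^{-1})\big]P(G^{-1})^{-1}.$$
Each term has one factor that is linear in $\psi$ or $P$ and has trace norm $O(\omega)$. Its other factors are bounded and Lipschitz in operator norm. This proves the assertions on $E_P$.

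Next, (4.1) and $\|J_V\|\le\frac12+2b_m$ give
$$\|\Pi J\psi(L)-J_V\psi(\Omega)\Pi\|_1\le Cb_m .$$
Thus $\Psi_2\Psi_2'$ is within $Cq(b_m+b_m^2)$ of $qG_0P(G_0^{-1})^{-1}$ in trace norm. Replacing $G_0$ by $G$ costs at most $Cq(b_m^2+\|G\|\omega^2)\le Cqb_m^2$. This bounds $\widetilde E$.

Under (1.5), $qb_m^2\to0$ and $qb_m\to0$. Each $\Psi_i$ is then of the form $\chi_i\Pi$ plus a matrix of bounded trace norm, where $\chi_i$ is bounded and commutes with $\Omega$. The last assertions follow. ∎

It suffices to prove Theorems 1.1 and 1.2 along subsequences on which
$$m/T\to c\in[0,1],\qquad P\to P_\infty,\qquad q\to q_\infty .$$
We assume this, together with (1.5), until the end of their proofs. Let
$$\mathcal E_P=\big\{(Q(x_j)/P(x_j))_j:\ Q\in\mathcal P_p\big\}\subset\mathbb R^N .$$
Let $Q_*$ achieve the minimum defining $v(P)$, and put
$$U(x)=1-xQ_*(x),\qquad w_j=\frac{U(x_j)}{x_jP(x_j)\,v(P)} .$$
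Then $w$ is a unit vector orthogonal to $\mathcal E_P$.

**Lemma 4.2.** *For $T$ large, the following statements hold.*

*(a) Every $u\in\mathcal E_P$ satisfies $\|u\|_\infty\le CN^{-1/2}\|u\|$.*

*(b) The coefficients of any $Q\in\mathcal P_p$ are bounded by $C(1+\kappa^{-p})\max_j|Q(x_j)|$.*

*(c) We have $\|w\|_\infty\to0$, $v(P)\|w\|_\infty\le C\kappa$, and*
$$v(P)\sim\frac s{P(4)}\prod_{i=1}^p\frac{\kappa}{\big(1+\sqrt{1+\kappa\tau_i^2}\big)^2}. \tag{4.2}$$

*(d) If $c=0$, then $\sum w_j^2x_j\to0$. If $c=1$, then $\sum w_j^2(4-x_j)\to0$.*

*Proof.* We use the following fact. Suppose that probability measures $\nu_T$ on a compact interval converge to a measure with infinite support. Then, on polynomials of bounded degree, the $L^2(\nu_T)$ norm is uniformly equivalent to the norm of the coefficients for $T$ large.

*The case $c=0$.* For $k\ge1$, $\operatorname{tr}L^k=0$, so Lemma 4.1 gives $|\operatorname{tr}\Omega^k|\le m+4k=o(N)$. The eigenangles of $\Omega$ are therefore asymptotically uniform. Since $G^{-1}$ is a rank-one perturbation of $2I-\Omega-\Omega'$, the empirical law of the $x_j$ converges to the arcsine law on $[0,4]$. This proves (a) and (b).

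By (a), the projection of the vector $(\lambda_j/P(x_j))_j$ on $\mathcal E_P$ has norm at most $C\sqrt N\mu$ and entries at most $C\mu$. By (2.4), $N\mu^2/s^2=O(m/T)\to0$. Moreover, $\lambda_j/P(x_j)=\lambda_j/P(0)+O(1)$ and $\sum\lambda_j^2=s^2+N\mu^2$. Hence
$$v(P)\sim s/P(0),\qquad v(P)\,|w_j|\le C(\lambda_j+\mu)\le C\kappa .$$
The first relation is (4.2), because $\kappa\to\infty$ and $\prod\tau_i^2=P(0)/P(4)$. The second gives $\|w\|_\infty\le C\kappa/s\to0$ and $\sum w_j^2x_j\le CN\mu^2/s^2\to0$.

*The case $c>0$.* Now $\kappa\to c^{-2}-1$. Write $4\lambda_j=1+\kappa t_j^2$ with $t_j\in[0,1]$, and let $\nu_T$ be the empirical law of the points $\pm t_j$. We find its limit by the usual moment argument for slowly varying recurrence coefficients (see Kuijlaars and Van Assche, 1999). Uniformly in $m\le n\le T$,
$$\frac{b_n^2}{b_m^2}=\chi\Big(\frac{n-m}N\Big)+o(1),\qquad\text{where}\quad\chi(y)=(1-y)\frac{c^2(1+c_y)}{c_y^2(1+c)},\quad c_y=c+(1-c)y .$$
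Expanding the trace of the $k$-th power of $(4G-I)/\kappa$ by means of (2.3), we get
$$\int t^{2k}\,d\nu_T\longrightarrow4^{-k}\binom{2k}k\int_0^1\chi(y)^k\,dy .$$
So $\nu_T$ converges to a mixture of arcsine laws, with density
$$\int_{\{\chi(y)>t^2\}}\frac{dy}{\pi\sqrt{\chi(y)-t^2}}=\frac{c(1+c)\sqrt{1-t^2}}{\pi\,(c^2+(1-c^2)t^2)},\qquad|t|\le1 .$$
For $c<1$, the integral is computed with the variable $c_y^2$. For $c=1$, we simply have $\chi(y)=1-y$.

Put $\lambda=(1+\kappa t^2)/4$. As $Q$ ranges over $\mathcal P_p$, the function $\lambda^pQ(1/\lambda)$ ranges over the even polynomials in $t$ of degree at most $2p$. The equivalence of norms gives (a), and it gives (b) after substituting $t^2=(4\lambda-1)/\kappa$. Next,
$$\lambda^pP(1/\lambda)=4^{-p}P(4)D(t),\qquad\text{where}\quad D(t)=\prod_{i=1}^p(1+\kappa\tau_i^2t^2).$$
The polynomial $D$ converges to a polynomial $D_\infty$ that is positive on $[-1,1]$. It follows that
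$$\frac{\lambda-Q(1/\lambda)}{P(1/\lambda)}=\frac{\kappa^{p+1}}{4P(4)}\,\frac{H(t)}{D(t)},$$
where $H$ ranges over the even monic polynomials of degree $2p+2$. The equivalence of norms now gives $\|w\|_\infty\le CN^{-1/2}$, while $v(P)\le Cs\le C\kappa\sqrt N$. Also,
$$v(P)^2=\frac{N\kappa^{2p+2}}{16P(4)^2}\min_{\deg H=2p+2}\int\frac{H^2}{D^2}\,d\nu_T,\qquad s^2=\frac{N\kappa^2}{16}\min_{\deg H=2}\int H^2\,d\nu_T .$$
By symmetry, these minima may be taken over all monic polynomials. They converge to the minima for the limiting measures, since the moment matrices converge to positive definite limits.

Apply Theorem 4.1 to $(c^2+(1-c^2)t^2)D_\infty^2$, of degree at most $4p+2$, and then to $c^2+(1-c^2)t^2$. We obtain
$$\frac{v(P)}s\sim\frac{\kappa^p}{4^pP(4)}\exp\Big(-\frac1\pi\int_0^\pi\log D(\cos\vartheta)\,d\vartheta\Big).$$
This is (4.2), because $\operatorname{Re}\tau_i>0$ and
$$\frac1\pi\int_0^\pi\log(1+z\cos^2\vartheta)\,d\vartheta=2\log\frac{1+\sqrt{1+z}}2\qquad\text{for }z\notin(-\infty,-1].$$
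Finally, (d) holds for $c=1$ since $0\le4-x_j\le4\kappa\to0$. ∎

**Proof of Theorem 1.1.** We first construct the polynomial that best imitates the alternative. Since $w\perp\mathcal E_P$, the nonzero polynomial $U$ is orthogonal to $\mathcal P_p$ for the positive weights $1/(x_jP(x_j)^2)$. It thus has $p+1$ zeros, all in $[\min x_j,\max x_j]\subset[4/(1+\kappa),4]$. As $U(0)=1$,
$$(1+q/4)^{p+1}\le U(-q)\le(1+q/4+q\kappa/4)^{p+1}.$$
Define
$$R(x)=\frac{xP(x)+qP(-q)\,U(x)/U(-q)}{x+q},\qquad d=\frac{qP(-q)\,v(P)}{\sqrt2\;U(-q)} . \tag{4.3}$$
The numerator of $R$ vanishes at $-q$, so $R\in\mathcal P_p$. By construction,
$$R(x_j)f(x_j)=1+\sqrt2\,d\,w_j . \tag{4.4}$$
By (2.4) and Lemma 4.2(c), we have $d=\delta_T(1+o(1))$ and $|d|\,\|w\|_\infty\le Cq\kappa\to0$. In particular, $d=o(\sqrt N)$. Uniformly in $j$,
$$\frac{R(x_j)}{P(x_j)}=\frac{1+\sqrt2\,dw_j}{1+q\lambda_j}\longrightarrow\varrho:=\frac1{1+q_\infty/4}. \tag{4.5}$$
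Hence the space $\mathcal E_R$, defined like $\mathcal E_P$, also satisfies Lemma 4.2(a). Its unit vectors are within $o(1)$ of $\mathcal E_P$, so
$$\sup\{|\langle u,w\rangle|:\ u\in\mathcal E_R,\ \|u\|=1\}\to0. \tag{4.6}$$

*A central limit theorem.* Let $y_j=R(x_j)z_j^2-1$. For any deterministic $u\in\mathbb R^N$, Lemma 4.1, (4.4) and the finiteness of the fourth moments give
$$\mathbb E\langle u,y\rangle=\sqrt2\,d\,\langle u,w\rangle+O(\|u\|_\infty),\qquad\operatorname{Var}\langle u,y\rangle\le C\|u\|^2. \tag{4.7}$$
Set $\xi_T=\langle w,y\rangle/\sqrt2-d$. Let $W$ be the operator on $V$ with diagonal matrix $(w_jR(x_j))_j$ in the eigenbasis of $G$, and let $M=\Psi'W\Psi$. Then
$$\sqrt2\,\xi_T=\zeta'M\zeta-\operatorname{tr}M+o(1).$$
We have $\|M\|\le C\|w\|_\infty\to0$ and
$$\|M\|_2^2=\operatorname{tr}(W\Sigma W\Sigma)=\sum_jw_j^2(1+\sqrt2\,dw_j)^2+O(\|w\|_\infty^2)\to1 .$$
For Gaussian noises, we diagonalize $M$ and Lyapunov's theorem gives $\xi_T\overset{\mathcal D}{\to}\mathcal N(0,1)$.

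Otherwise $c\in\{0,1\}$. By Theorem 4.2, it is enough to show that the diagonal of $M$ tends to 0 in Euclidean norm. Let $\varsigma=1$ if $c=0$ and $\varsigma=-1$ if $c=1$. Any row vector $u$ of length $T$, extended by $u_{T+1}=0$, satisfies
$$u_t^2=\sum_{k\ge t}(u_k-\varsigma u_{k+1})(u_k+\varsigma u_{k+1})\le2\|u\|\,\|u(I-\varsigma L)\| .$$
We apply this to the rows of the diagonal block $M_i=\Psi_i'W\Psi_i$. By the Cauchy–Schwarz inequality and Lemma 4.1,
$$\sum_t(M_i)_{t,t}^2\le2\|M_i\|_2\,\|M_i(I-\varsigma L)\|_2\le C\|W(I-\varsigma\Omega)\|_2+C\|W\| .$$
Now $(I-\varsigma\Omega)(I-\varsigma\Omega)'$ equals $G_0^{-1}$ if $c=0$ and $4I-G_0^{-1}$ if $c=1$. Replacing $G_0$ by $G$ changes $\|W(I-\varsigma\Omega)\|_2^2$ by $O(\|W\|^2)$. So the right-hand side tends to 0 by Lemma 4.2(d).

*The estimator.* Let $\Xi$ be the norm of the projection of $y$ on $\mathcal E_R$. By (4.6) and (4.7),
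$$\Xi=O_{\mathbb P}(1+|d|)=o_{\mathbb P}(\sqrt N).$$
Parametrize $Q\in\mathcal P_p$ by $Q(x_j)=R(x_j)(1-u_j)$, with $u\in\mathcal E_R$. If $\|u\|_\infty\le1/2$, then
$$\ell(Q)-\ell(R)=\langle u,y\rangle+\sum_j\big(\log(1-u_j)+u_j\big)\le\Xi\|u\|-\tfrac14\|u\|^2 .$$
With probability tending to 1, this bound applies on the whole ball $\|u\|\le4\Xi+1$, and it is negative on the boundary. By strict concavity, $\widehat P$ then exists and is unique. It corresponds to a vector $\widehat u$ such that
$$\|\widehat u\|=O_{\mathbb P}(1+|d|),\qquad\|\widehat u\|_\infty=O_{\mathbb P}\big(N^{-1/2}(1+|d|)\big)=o_{\mathbb P}(1). \tag{4.8}$$

*The statistic.* The likelihood equations state that $\sum_jQ(x_j)(z_j^2-1/\widehat P(x_j))=0$ for all $Q\in\mathcal P_p$. In the numerator of $Z_T$, we may therefore replace $\lambda_j$ by $\lambda_j-Q_*(x_j)=v(P)w_jP(x_j)$. By (4.5) and (4.8), $v(\widehat P)=(1+o_{\mathbb P}(1))\,v(P)/\varrho$. With $\widetilde w_j=\varrho\,w_jP(x_j)/R(x_j)$, we obtain
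$$\sqrt2\,Z_T=(1+o_{\mathbb P}(1))\sum_j\widetilde w_j\Big(y_j-\frac{\widehat u_j}{1-\widehat u_j}\Big).$$
Since $\|\widetilde w-w\|\to0$, (4.7) gives $\langle\widetilde w-w,y\rangle=o_{\mathbb P}(1+|d|)$. By (4.6) and (4.8), the terms involving $\widehat u$ also contribute $o_{\mathbb P}(1+|d|)$. Hence $Z_T=d+\xi_T+o_{\mathbb P}(1+|d|)$, which proves the theorem. ∎

**Proof of Theorem 1.2.** The level and the power of our test follow from Theorem 1.1, which holds along arbitrary parameter sequences in compact sets. For the upper bound, we may assume that $\delta_T\to\delta\in[0,\infty)$.

We first check that $R$ belongs to the null model. If $c<1$, then $q\to0$, and $R-P\to0$ by (4.5) and Lemma 4.2(b). If $c=1$, the zeros of $U$ tend to 4, so $R\to R_\infty$, where
$$(x+q_\infty)R_\infty(x)=xP_\infty(x)+q_\infty P_\infty(-q_\infty)\Big(\frac{4-x}{4+q_\infty}\Big)^{p+1}. \tag{4.9}$$
Since $P_\infty(-q_\infty)>0$, the limit of $R$ is positive on $[0,4]$ in all cases. For $T$ large, $R$ thus encodes null parameters that stay in a compact set.

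Let $\Sigma_0=R(G^{-1})^{-1}+E_R$ be the covariance of $e$ under this null, and let $\Gamma=\Sigma-\Sigma_0$. We have $\|E_P-E_R\|_1\to0$. For $c<1$ this follows from the Lipschitz property, and for $c=1$ from $b_m\to0$. By (4.4), $\Gamma$ is therefore within $o(1)$, in trace norm, of the diagonal matrix $(\sqrt2\,dw_j/R(x_j))_j$. In particular, $\|\Gamma\|\to0$.

The norm of $\Sigma_0^{-1}$ is bounded, because autoregressive filters are bounded matrices. Hence $\|\Sigma_0^{-1}-R(G^{-1})\|_1\le C$. The eigenvalues $\gamma_j$ of $\Sigma_0^{-1}\Gamma$ thus satisfy
$$\max_j|\gamma_j|\to0,\qquad\sum_j\gamma_j^2=\operatorname{tr}\big[(R(G^{-1})\Gamma)^2\big]+o(1)\to2\delta^2 . \tag{4.10}$$
Under the null, the log-likelihood ratio of $e$ has the law of
$$\frac12\sum_j\Big(\frac{\gamma_j}{1+\gamma_j}\,\zeta_j^2-\log(1+\gamma_j)\Big)$$
with independent standard normal $\zeta_j$. It converges to $\mathcal N(-\delta^2/2,\delta^2)$. In the same way, it converges to $\mathcal N(\delta^2/2,\delta^2)$ under the alternative. The Neyman–Pearson lemma gives the bound for tests based on $e$.

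For a general test $\varphi_T$, we use the Hunt–Stein averaging argument. Take the trend to be $k\zeta^*$, where $\zeta^*$ is an independent standard Gaussian vector of $V^\perp$. Fix $T$ and let $k\to\infty$. Under each of the two hypotheses, the total variation distance between $Y+k\zeta^*$ and $e+k\zeta^*$ tends to 0. For $k=k_T$ large enough, $\mathbb E[\varphi_T(e+k\zeta^*)\mid e]$ is then a test based on $e$. Its size is at most $\alpha+o(1)$ and its power is at least that of $\varphi_T$ minus $o(1)$. The bound follows.

Finally, let $p=0$. By (2.1), $\Sigma=\sigma_\varepsilon^2(I+qG)$, so $T\widehat K_T$ has the law of
$$\frac{\sum_j\lambda_j(1+q\lambda_j)\zeta_j^2}{\sum_j(1+q\lambda_j)\zeta_j^2}.$$
This ratio is nondecreasing in $q$ by the Cauchy–Schwarz inequality. Consider a subsequence on which $q\kappa$ stays away from 0, and put $q'=(\kappa s)^{-1/2}$. By (2.4), $q'\kappa\to0$, $q's\to\infty$, and eventually $q'\le q$. The power tends to 1 at $q'$, hence also at $q$, and $\delta_T\to\infty$. ∎

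**Proof of Theorem 1.3.** A test designed for some order keeps its level and at least its power when the true order is lower. For sufficiency, we may thus replace $N$ by $\min(N,\lfloor T/\log T\rfloor)$. For necessity, if the relevant ratio is bounded along a subsequence, we may increase $N$ so that the ratio converges there to some $\gamma\in(0,\infty)$.

In all cases, we then have $N\to\infty$, $h=N/T\to0$ and $\kappa\sim2h$. So (1.5) holds, and (1.4) becomes
$$\delta_T=(1+o(1))\,\frac{qP(-q)}{4\sqrt2\,P(4)}\Big(\frac2{4+q}\Big)^{p+1}\sqrt N\,h^{p+1}.$$
Since $\sqrt N\,h^{p+1}=\big(N/T^{(2p+2)/(2p+3)}\big)^{p+3/2}$, part (i) follows from Theorem 1.2.

Now let $P(-q)\le0$, and suppose first that $\sqrt N\,h^p\to\infty$. Set $\epsilon_T^2=N^{-1/2}h^{-p}+h$, which tends to 0. We reject when $\widehat P$ exists and $\widehat P(0)\le\epsilon_T$. Both under the null and under the alternative, $d=O(\sqrt N\,h^{p+1})$. Lemma 4.2(b) and (4.8) therefore give
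$$|\widehat P(0)-R(0)|\le Ch^{-p}\|\widehat u\|_\infty=O_{\mathbb P}(\epsilon_T^2).$$
Under the null, $R(0)=P(0)$ is bounded away from 0 on compact sets, so the size tends to 0. Under the alternative, $R(0)=P(-q)/U(-q)\le0$, so the power tends to 1.

Suppose instead that $\sqrt N\,h^p$ is bounded. Let $R_\infty$ be given by (4.9). Since $R_\infty(4)>0$, the polynomial $\widetilde R(x)=R_\infty(x)+K(4-x)^p$ is positive on $[0,4]$ for some fixed $K$. It defines a null distribution, with covariance $\Sigma_0$. By (4.9), $\widetilde R(x_j)f(x_j)=1+O(h^p)$ uniformly in $j$. Lemma 4.1 then gives
$$\|\Sigma-\Sigma_0\|\to0,\qquad\|\Sigma-\Sigma_0\|_2\le C\sqrt N\,h^p+o(1)=O(1).$$
So (4.10) holds along a further subsequence, with some finite $\delta$. As in the previous proof, the power of any test of level $\alpha$ stays away from 1 on that subsequence. ∎

**Proof of Theorem 3.1.** Now $Y=\Theta(L)^{-1}((I+L)^{-1}\eta+\varepsilon)$. With $B=J-I/2=(I+L)J/2$, we have
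$$BY=\tfrac12J\,\Theta(L)^{-1}\eta+B\,\Theta(L)^{-1}\varepsilon .$$
Put $y_n=\langle Y,g_n\rangle$, $y_T=0$ and $\widetilde y_n=\langle BY,g_n\rangle$. For $1\le n\le T-1$, we have $B'g_n=-Ag_n$. So (2.1) and (2.2) give, for deterministic $u_n$,
$$\widetilde y_n=b_ny_{n-1}-b_{n+1}y_{n+1},\qquad\mathbb E\Big(\sum_{n\ge1}u_n\widetilde y_n\Big)^2\le C\sum_{n\ge1}u_n^2(1+b_n^2). \tag{4.11}$$

*An upper bound on each coordinate.* Fix $0\le n\le T-1$ and $0\le i\le(T-n)/4$. Iterate $i$ times the relation
$$y_n=\frac{b_{n+2}}{b_{n+1}}\,y_{n+2}+\frac{\widetilde y_{n+1}}{b_{n+1}} .$$
This expresses $y_n$ as a combination of $y_{n+2i}$ and of the $\widetilde y_k/b_k$ with $n<k\le(T+n)/2$, all the coefficients lying in $[0,1]$. For these $k$, we have $b_k^{-2}\le32T/(T-n)$. By (4.11), the part involving the $\widetilde y_k$ has second moment at most $CT$. Squaring and averaging over $i$, we get
$$y_n^2\le\frac8{T-n}\sum_{k\ge n}y_k^2+\Upsilon_n,\qquad\text{with}\quad\Upsilon_n\ge0,\quad\mathbb E[\Upsilon_n]\le CT. \tag{4.12}$$

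*A lower bound on the residual.* The function $(1/\Theta(z)-1/\Theta(-1))/(1+z)$ is analytic on the closed unit disc. Hence $Y-S^\eta/\Theta(-1)$ has a bounded covariance matrix. The process $(-1)^tS_t^\eta$ has independent increments $(-1)^t\eta_t$ and satisfies the invariance principle. So $T^{-2}\|Y\|^2$ converges in law to an almost surely positive variable.

Moreover, the last Gram polynomial is
$$g_{T-1}(t)=(-1)^{T-t}\binom{T-1}{t-1}\binom{2T-2}{T-1}^{-1/2}.$$
Up to its sign, the coefficient of $\eta_k$ in $\langle S^\eta,g_{T-1}\rangle$ is therefore
$$(1+o(1))\,(\pi T)^{1/4}\;\mathbb P\big(\mathrm{Bin}(T-1,\tfrac12)\ge k-1\big),$$
uniformly in $k$. By Lyapunov's theorem, $T^{-3/4}y_{T-1}$ has a nondegenerate normal limit.

We deduce that, when $m\to\infty$,
$$m\|e\|^2/T^2\overset{\mathbb P}{\longrightarrow}\infty. \tag{4.13}$$
If $m\ge T^{2/3}$, this follows from $\|e\|^2\ge y_{T-1}^2$. If $m<T^{2/3}$, then (4.12) gives $\|Y\|^2-\|e\|^2=\sum_{n<m}y_n^2=O_{\mathbb P}(mT)=o_{\mathbb P}(T^2)$, and (4.13) follows again.

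*Part (i).* By (2.2) and (4.11),
$$\|Ae\|^2=b_m^2y_m^2+b_{m+1}^2y_{m+1}^2+\sum_{n>m}\widetilde y_n^{\,2}.$$
The last sum has expectation at most $C\operatorname{tr}G\le CNT/m$, and $b_m^2\le CNT/m^2$. Using (2.1), (4.12) and (4.13), we find
$$\frac mN\Big(T\widehat K_T-\frac14\Big)=\frac{m\|Ae\|^2}{N\|e\|^2}\le\frac{CT}{mN}+\frac{O_{\mathbb P}(T^2/m)}{\|e\|^2}\overset{\mathbb P}{\longrightarrow}0 .$$
Both assertions now follow from (2.4).

*Part (ii).* When $N=2$, the matrix $G$ is diagonal in the basis $(g_{T-2},g_{T-1})$, with the larger entry first. So $\widehat K_T$ is an increasing function of $|y_{T-2}/y_{T-1}|$. Under Gaussian white noise the ratio is standard Cauchy, and the test rejects when
$$|y_{T-2}/y_{T-1}|<\tan(\pi\alpha/2).$$
Under $\mathcal H_0$, Lemma 4.1 gives $\Sigma-I/P(4)\to0$ uniformly on compact sets, so the size tends to $\alpha$. Under the alternative, (4.11) gives $y_{T-2}=\widetilde y_{T-1}/b_{T-1}=O_{\mathbb P}(T^{1/2})$. The ratio is therefore $O_{\mathbb P}(T^{-1/4})$, and the power tends to 1. ∎

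## References

Busetti, F. and Taylor, A. M. R. (2003). Testing against stochastic trend and seasonality in the presence of unattended breaks and unit roots. *J. Econometrics* 117.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75.

Hadri, K. and Larsson, R. (2005). Testing for stationarity in heterogeneous panel data where the time dimension is finite. *Econom. J.* 8.

Kuijlaars, A. B. J. and Van Assche, W. (1999). The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory* 99.

Kwiatkowski, D., Phillips, P. C. B., Schmidt, P. and Shin, Y. (1992). Testing the null hypothesis of stationarity against the alternative of a unit root. *J. Econometrics* 54.

Landajo, M. and Presno, M. J. (2010). Nonparametric pseudo-Lagrange multiplier stationarity testing. MPRA Paper 25659.

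Leybourne, S. J. and McCabe, B. P. M. (1994). A consistent test for a unit root. *J. Bus. Econom. Statist.* 12.

MacNeill, I. B. (1978). Properties of sequences of partial sums of polynomial regression residuals with applications to tests for change of regression at unknown times. *Ann. Statist.* 6.

Nabeya, S. and Tanaka, K. (1988). Asymptotic theory of a test for the constancy of regression coefficients against the random walk alternative. *Ann. Statist.* 16.

Nyblom, J. and Mäkeläinen, T. (1983). Comparisons of tests for the presence of random walk coefficients in a simple linear model. *J. Amer. Statist. Assoc.* 78.

Phillips, P. C. B. (2002). New unit root asymptotics in the presence of deterministic trends. *J. Econometrics* 111.

Proïa, F. (2013). Stationarity against integration in the autoregressive process with polynomial trend. arXiv:1309.0485.

Saikkonen, P. and Luukkonen, R. (1993). Point optimal tests for testing the order of differencing in ARIMA models. *Econometric Theory* 9.

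Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.
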